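# On the Limits of Reducing Single-Class Classification to Two-Class Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Intrusion detectors are often trained without examples of intrusions, by manufacturing a second class and calling a two-class learner. We determine how far this approach, or any polynomial-time method, can go in the single-class classification (SCC) game of El-Yaniv and Nisenson. The target is uniform on a subset of $\{0,1\}^d$ defined by a polynomial threshold of degree $D$, and the adversary must spread her attack over exponentially more points than the target occupies. Two-class learning is then a linear program, and a computationally unbounded learner attains an exponentially small intruder pass rate without seeing any attack.

Under the standard SXDH assumption we show that, for every $D\ge2$, an efficient learner does essentially no better than random rejection until it has seen $d^{D-o(1)}$ real attacks. This holds for arbitrary randomized classifiers, even if every synthetic point is labeled for free. With $k$ real attacks, the best efficiently achievable pass rate is $\min\{1,d^D/k\}$ up to a factor $d^{o(1)}$, and ordinary two-class learning attains it. For $D=1$ no real attacks are needed.

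## 1. Introduction

In *single-class classification (SCC)* a learner is shown legitimate behavior and must build a rule that rejects intruders. El-Yaniv and Nisenson (2010) model this task as a game against an adversary who chooses the attacking distribution. They give conditions on the adversary under which rejecting low-density events is the best deterministic strategy. They then implement this strategy by a reduction: generate a synthetic second class, train a two-class classifier, and threshold its output. Their analysis is asymptotic in the sample size. They ask about convergence rates, other feature spaces, and randomized strategies for finite samples.

Their synthetic class is built on a grid, which is unsuitable in high dimension. One may hope that a better generator, perhaps adaptive and combined with randomized rejection, would make SCC tractable whenever two-class learning is. We show that this fails already for quadratic classifiers, and we determine how many real attack examples are needed to make up the difference.

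The table summarizes the results. Here $\delta$ is the false alarm tolerance, $\varepsilon>0$ is an arbitrarily small constant, and the attack is spread over at least $2^g$ times as many points as the target, with $g=d^{1-\varepsilon}$. Every learner may use polynomially many legitimate examples.

| Learner | Real attacks | Worst-case intruder pass rate |
|---|---|---|
| Unbounded, any $D$ | $0$ | at most $2^{-g}$ |
| Efficient, $D=1$ | $0$ | at most $d^{O(1)}2^{-g/2}$ |
| Efficient, $D\ge2$ | $o(d^{D-\varepsilon})$ | **at least $1-\delta-o(1)$** |
| Efficient, $D\ge2$ | $k$ | $\boldsymbol{\Omega(\min\{1,d^{D-\varepsilon}/k\})}$ |
| Two-class linear program | $k\ge2$ | $O(d^D\log k/k)$ |

The two lower bounds (Theorem 6) are our contribution. They assume SXDH, the hardness of the decisional Diffie–Hellman problem in both source groups of a pairing. The upper bounds follow from known techniques, and they show that the degree condition and the exponent $D$ cannot be improved. The exponent in $g$ is also optimal, since $g\le d$.

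The construction and the main argument appear in the body of the paper. Two supporting proofs are deferred to the appendices.

## 2. Problem Formulation

Let $\Omega=\{0,1\}^d$, and write $U_S$ for the uniform distribution on a set $S$. A *rejection function* $r:\Omega\to[0,1]$ gives the probability of rejecting each point. For a distribution $\mu$, let $\rho(r,\mu)=\mathbf E_{x\sim\mu}r(x)$. With target $P$ and attacking distribution $Q$, the type I error is $\rho(r,P)$ and the type II error is $1-\rho(r,Q)$. The constant function $r\equiv\delta$ has errors $\delta$ and $1-\delta$.

Fix an integer $D\ge1$. Let $\mathcal T_D$ be the class of sets $\{x\in\Omega:f(x)\ge1\}$, where $f$ is a real polynomial of degree at most $D$. Such a set has *weight* at most $W$ if $f$ can be chosen with integer coefficients whose absolute values sum to at most $W$.

**Definition 1 (Instance).** An instance of degree $D$ and *gap* $g$ consists of a nonempty set $C\in\mathcal T_D$ of weight $d^{O(1)}$, the target $P=U_C$, and an attacking distribution in
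$$\mathcal Q_g=\{Q: Q(x)\le 2^{-g}/|C|\text{ for all }x\in\Omega\}.$$

**Definition 2 (Learner).** A learner receives $n$ independent *target examples* from $P$ and $k$ independent *attack examples* from $Q$. During training it may also make *label queries*, asking whether a point of its choice lies in $C$. It outputs a rejection function $r$, which has no further access to $C$.

The learner is *$\delta$-valid* if $\mathbf E\rho(r,P)\le\delta$ on every instance. It is *efficient* if both training and classifying a point are carried out by randomized circuits of size polynomial in $d$. In particular, $n$ and $k$ are then polynomial in $d$.

Pure SCC is the case $k=0$. Any polynomial-time reduction to a polynomial-time two-class learner is an efficient learner, however it generates its synthetic points and however many calls it makes. Label queries only strengthen the lower bound. Our upper bounds do not use them.

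**Remark 3.** The space $\mathcal Q_g$ is closed under exchanging the probabilities of two events. This exchange verifies Properties A, B and C of El-Yaniv and Nisenson, so by their Theorem 10 low-density rejection is optimal among deterministic strategies. It rejects everything outside $C$, and its type II error is at most $Q(C)\le2^{-g}$.

## 3. Related Work

The statistical side of the problem is well understood. Ben-David and Lindenbaum (1997) and Scott and Nowak (2006) learn density levels and minimum-volume sets from classes of finite VC dimension. Steinwart, Hush and Scovel (2005) reduce density level detection to classification against a reference measure. Their guarantees are additive in that measure, whereas our game requires accuracy relative to a set of exponentially small measure. Lee, Mehrotra and Zampetakis (2025) obtain efficient positive-only learners under a smoothness assumption when the positive class has non-trivial mass.

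The closest work is that of De, Diakonikolas and Servedio (2015). They introduce *densifiers*, which use positive examples to find a set that covers most of the target and is not much larger. They construct one for halfspaces, and Theorem 4(iii) uses their argument. From signature schemes they also prove that *generating* new samples is hard for quadratic thresholds. That does not make *recognizing* the target hard. Indeed, the same result holds for 3-CNF formulas, where the elimination algorithm of Valiant (1984) solves our game. Their other hardness result concerns a class built from a message authentication code. Corollary 10 below rules out densifiers for quadratic thresholds, even with a nearly exponential loss in volume.

Gao, Shan, Srinivas and Vijayaraghavan (2025) prove NP-hardness of finding small balls of prescribed mass under arbitrary distributions. Their lower bound requires the output to be a ball, and they circumvent it with ellipsoids. Ours places no restriction on the form of the output, and the target is exactly uniform on a member of the class.

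Decatur, Goldreich and Ron (1999) and Servedio (2000) construct classes for which efficient two-class learners need more examples than unbounded ones. In our setting the number of attack examples rises from zero to essentially the VC dimension, for a standard class. We know of no earlier lower bound of this kind for SCC.

Several ingredients of the proof are borrowed:

- A linear map that loses rank at one hidden tag is the idea behind all-but-one functions (Peikert & Waters, 2008).
- Alternating Diffie–Hellman steps with hidden changes of basis is the method of dual pairing vector spaces and dual system encryption (Okamoto & Takashima, 2009; Waters, 2009).
- Placing intermediate values of a computation inside the examples goes back to Kearns and Valiant (1994). The quadratic gate penalty is due to Rosenberg (1975).
- Diluting a hard distribution to obtain a $1/k$ rate follows Ehrenfeucht, Haussler, Kearns and Valiant (1989).

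## 4. An Informal Look: Doors and Revoked Tickets

Consider a building with many doors. Each door has a public procedure for checking tickets, and every ticket carries a serial number. At each door one secret serial number has been revoked. A visitor is legitimate if her ticket passes the check and its number has not been revoked.

We arrange that almost all tickets passing the check carry the revoked number. An intruder who presents a random such ticket therefore has far more entropy than a legitimate visitor. We also arrange that her ticket looks like any other.

Legitimate examples teach the learner the public check. Synthetic examples add nothing, because the learner cannot guess a revoked number. A real attack does reveal a revoked number, but for one door only. A polynomial of degree $D$ has about $d^D$ coefficients, and we will fit nearly that many doors into it.

## 5. On What a Learner Can Achieve

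We use the following bound of Blumer, Ehrenfeucht, Haussler and Warmuth (1989). Let a class have VC dimension at most $v\ge1$, and draw $m$ independent points from $\mu$. With probability at least $1-\eta$, every set in the class that misses the sample has $\mu$-measure $O((v\log(m+1)+\log(1/\eta))/m)$.

Both $\mathcal T_D$ and its class of complements have VC dimension $O(d^D)$. Integrating over $\eta$, for either class the largest measure of a set that misses the sample has expectation at most
$$\theta(m)=c_D\,d^D\,\frac{\log(m+1)}{m},\tag{1}$$
where $c_D$ depends only on $D$.

**Theorem 4 (Upper Bounds).** On instances of degree $D$ and gap $g$, each of the following is achievable with expected type I error at most $\theta(n)$.

- (i) An unbounded learner with $k=0$ has type II error at most $2^{-g}$.
- (ii) An efficient learner with $k\ge1$ has expected type II error at most $\theta(k)+k2^{-g}$.
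- (iii) If $D=1$, an efficient learner with $k=0$ has expected type II error at most $d^{O(1)}2^{-g/2}$.

The proof is in Appendix A. All three learners are $\delta$-valid once $n$ is a suitable polynomial in $d$ and $1/\delta$. The learner in (ii) simply separates the two samples and makes no attempt to accept a small set. We show next that no efficient learner does substantially better.

## 6. The Efficient Learner: Construction and Lower Bound

A quantity is *negligible*, written $\mathrm{negl}$, if it is eventually smaller than every inverse polynomial. Two distributions are *indistinguishable* if every polynomial-size circuit family has negligible advantage in telling them apart. We allow algorithms to draw uniform integers from a given range, which fair coins simulate with negligible error.

A *bilinear group generator* is a polynomial-time algorithm that, on input $1^\kappa$, outputs a description $\Gamma$ of the following objects: groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of the same $\kappa$-bit prime order $p$, generators $h_1\in\mathbb G_1$ and $h_2\in\mathbb G_2$, and a nondegenerate bilinear map $e:\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Group elements have unique encodings of fixed length. Membership, the group operations and $e$ are computable in deterministic polynomial time. We write $[a]_s=h_s^a$, and apply this notation entrywise to vectors and matrices.

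**Assumption 5 (SXDH).** There is a bilinear group generator such that, for $s=1$ and for $s=2$, the tuples $(\Gamma,[a]_s,[b]_s,[ab]_s)$ and $(\Gamma,[a]_s,[b]_s,[c]_s)$ are indistinguishable, where $a,b,c$ are independent and uniform in $\mathbb Z_p$.

**Theorem 6 (Real Attacks Are Necessary).** Assume SXDH, and fix $D\ge2$ and $\varepsilon\in(0,1)$. For infinitely many $d$ there is a random pair of disjoint nonempty sets $C,J\subseteq\Omega$ with the following properties.

The set $C$ is in $\mathcal T_D$ and has weight $d^{O(1)}$, and $|J|\ge2^{d^{1-\varepsilon}}|C|$. Hence, for every $\gamma=\gamma(d)\in(0,1]$,
$$P=U_C,\qquad Q_\gamma=\gamma U_J+(1-\gamma)U_\Omega$$
is an instance of gap $d^{1-\varepsilon}$. On this instance every efficient learner with $k$ attack examples satisfies
$$\mathbf E[1-\rho(r,Q_\gamma)]\ \ge\ \gamma\Big(1-\mathbf E\rho(r,P)-\frac{\gamma k}{d^{D-\varepsilon}}\Big)-\mathrm{negl}(d),\tag{2}$$
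where the expectations include the choice of $(C,J)$. In particular, the expected type II error of a $\delta$-valid efficient learner is at least
$$1-\delta-\frac{k}{d^{D-\varepsilon}}-\mathrm{negl}(d)\qquad\text{for }\gamma=1,$$
and at least
$$\frac{(1-\delta)^2}{4}\min\Big\{1,\frac{d^{D-\varepsilon}}k\Big\}-\mathrm{negl}(d)\qquad\text{for }\gamma=\frac{1-\delta}2\min\Big\{1,\frac{d^{D-\varepsilon}}k\Big\}.$$

The adversary in this theorem fixes her distribution before training and never sees $r$. Nevertheless, for $k=o(d^{D-\varepsilon})$ she forces type II error $1-\delta-o(1)$. This is the value that El-Yaniv and Nisenson (Section 6.1) obtain for an omniscient adversary under no constraint at all.

### 6.1 Keys and Tickets

Let $\ell\ge2$ be polynomially bounded in $\kappa$.

**Definition 7 (Keys and Tickets).** A *key* is a pair $([M_0]_2,[M_1]_2)$ with $M_0,M_1\in\mathbb Z_p^{3\times4}$. Write $M(b)=M_0+bM_1$. A *ticket* is a tuple $(b,[y_1]_1,\dots,[y_\ell]_1)$ with *tag* $b\in\mathbb Z_p$ and vectors $y_j\in\mathbb Z_p^4$. The key *accepts* the ticket if $M(b)y_j=0$ for every $j$.

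Acceptance can be tested without secrets. One computes $[M(b)]_2$ from the key and then uses the pairing to compute $e(h_1,h_2)^{M(b)y_j}$ entrywise. This takes $\ell\kappa^{O(1)}$ gates.

A *real key* is generated from independent uniform $R\in GL_3(\mathbb Z_p)$, $B\in GL_4(\mathbb Z_p)$ and $t\in\mathbb Z_p$, by setting
$$M(b)=R\begin{pmatrix}\beta&0&-1&0\\0&\beta&0&0\\0&0&0&-1\end{pmatrix}B^{-1},\qquad \beta=b-t.\tag{3}$$
Its kernel is a line for $b\neq t$ and a plane for $b=t$:
$$\ker M(b)=\begin{cases}\{B(\xi,0,\beta\xi,0)^{\top}:\xi\in\mathbb Z_p\},& b\ne t,\\ \{B(u_1,u_2,0,0)^{\top}:u_1,u_2\in\mathbb Z_p\},& b=t.\end{cases}\tag{4}$$
Call an accepted ticket *regular* if $b\ne t$ and *revoked* if $b=t$. By (4), there are $(p-1)p^\ell$ regular tickets and $p^{2\ell}$ revoked ones.

For the analysis we also define an *ideal key*:
$$M(b)=A\,(bI\mid -I)\,B^{-1}.\tag{5}$$
Here $I$ is the $2\times2$ identity, $A$ is a uniform $3\times2$ matrix of rank two, and $B$ is an independent uniform element of $GL_4(\mathbb Z_p)$. The kernel of (5) is a plane for every $b$, so no tag is special.

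A *transcript of length $m$* consists of a key, a tag $t$, and two lists of $m$ independently drawn tickets.

- In a *real transcript* the key is real and $t$ is its revoked tag. The first list contains uniform regular tickets, and the second contains uniform revoked tickets.
- In an *ideal transcript* the key is ideal, and $t$ is uniform and independent of it. Tickets in the first list have uniform tags, and those in the second have tag $t$. Given its tag $b$, the vectors of a ticket are independent and uniform in $\ker M(b)$.

**Lemma 8.** Assume SXDH, and let $m$ be polynomially bounded in $\kappa$. Real and ideal transcripts of length $m$, each accompanied by $\Gamma$, are indistinguishable.

The proof is in Appendix B. The distinguisher in this lemma is given $t$, which will allow it to answer label queries.

### 6.2 From Tickets to a Threshold Function

Take $K=\ell^D$ keys over the same $\Gamma$, indexed by $i\in\{1,\dots,\ell\}^D$. A *record* is an index $i$ together with a ticket accepted by key $i$. The next lemma stores all $K$ keys in one polynomial with only $\ell\kappa^{O(1)}$ variables.

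**Lemma 9.** Let $D\ge2$. There is an integer $c$, depending only on $D$ and the group generator, such that the following holds with $d=\ell\kappa^c$ and $\kappa\ge2$. For any $K$ keys there is an injective encoding of the records into $\{0,1\}^d$ such that:

- (i) Given $\Gamma$ and the keys, one can encode, recognize encodings, and decode in polynomial time.
- (ii) For any tags $(t_i)$, the encodings of the records whose index $i$ and tag $b$ satisfy $b\ne t_i$ form a set in $\mathcal T_D$ of weight $d^{O(1)}$.

The encoding does not depend on the tags $(t_i)$.

**Proof.** Write $i=(i',j)$, where $i'$ consists of the first $D-1$ coordinates. Let $T_{i'}$ be the concatenation of the $\ell$ keys with indices $(i',1),\dots,(i',\ell)$.

Consider a circuit of NAND gates with $\Gamma$ built in. Its inputs are selectors $s_1,\dots,s_D\in\{0,1\}^\ell$, a register $z$ long enough for $\ell$ keys, and a ticket with tag bits $b_1,\dots,b_\kappa$. Its output is $1$ exactly when:

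- each selector contains a single $1$;
- the ticket, and the key in $z$ at the position marked by $s_D$, are well formed; and
- that key accepts the ticket.

We add gates that compute the wires
$$w_{j,\tau,a}=s_{D,j}\cdot\mathbb I(b_\tau=a),\qquad 1\le j\le\ell,\quad1\le\tau\le\kappa,\quad a\in\{0,1\}.$$
The circuit has $\ell\kappa^{O(1)}$ inputs and gates. After padding with redundant gates, their total number is exactly $d=\ell\kappa^c$. A point $x\in\{0,1\}^d$ assigns a value to each input and each gate.

To encode a record with index $(i',j)$, let the selectors mark the coordinates of that index, set $z=T_{i'}$, enter the ticket, and evaluate all gates. Part (i) follows.

For a gate with inputs $u,v$ and output $o$, put $\bar o=1-o$ and
$$\pi=uv-2u\bar o-2v\bar o+3\bar o.$$
On Boolean values, $\pi=0$ if $\bar o=uv$, and $\pi\ge1$ otherwise. Let $\sigma_{i'}(x)=\prod_{a=1}^{D-1}s_{a,i'_a}$, and let $t_{i,\tau}$ be bit $\tau$ of $t_i$. Define
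$$V(x)=\sum_{\text{gates}}\pi+(1-x_{\rm out})+\sum_{i'}\sigma_{i'}(x)\,\mathrm{Ham}(z,T_{i'}),$$
$$H(x)=\sum_{i=(i',j)}\sigma_{i'}(x)\sum_{\tau=1}^{\kappa}w_{j,\tau,1-t_{i,\tau}},$$
where $x_{\rm out}$ is the output wire. The Hamming distance from $z$ to a fixed string is affine in $z$. Thus $V$ and $H$ have degree at most $D$.

Every term of $V$ is a nonnegative integer on the cube, and $V(x)=0$ exactly when $x$ encodes a record. Also $0\le H\le K\kappa$ on the cube. On the encoding of a record with index $i$ and tag $b$ we have $H=\mathrm{Ham}(b,t_i)$.

Set $f=H-K\kappa V$. If $x$ is not an encoding, then $f(x)\le0$. If it is, then $f(x)\ge1$ exactly when $b\ne t_i$. The coefficients of $f$ are integers of total absolute value $d^{O(1)}$. ∎

### 6.3 Proof of Theorem 6

*The instance.* Choose an integer $a\ge1$ with $c/(a+c)\le\varepsilon/D$, and set $\ell=\kappa^a$. Then $d=\kappa^{a+c}$, so "polynomial" and "negligible" mean the same in $d$ as in $\kappa$. Moreover,
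$$\ell\ge d^{1-\varepsilon/D}\ge d^{1-\varepsilon},\qquad K=\ell^D\ge d^{D-\varepsilon}.$$

Generate $\Gamma$ and $K$ independent real keys, with revoked tags $t_i$. Let $C$ and $J$ be the sets of encodings of records with regular and revoked tickets, respectively. They are disjoint, and by Lemma 9 the set $C$ is in $\mathcal T_D$ with polynomial weight. For $p\ge4$,
$$\frac{|J|}{|C|}=\frac{Kp^{2\ell}}{K(p-1)p^\ell}\ge p^{\ell-1}\ge2^\ell\ge2^{d^{1-\varepsilon}}.$$
Since $Q_\gamma(x)\le1/|J|$ for all $x$, the instance has the stated gap.

*Two experiments.* Fix an efficient learner. We may even give it $\Gamma$ and all the keys, and hence the exact values of $|C|$ and $|J|$. Let $m$ be a polynomial exceeding $n$, $k$ and the number of label queries. Given $K$ transcripts of length $m$, we simulate training as follows.

1. For a target example, choose $i$ uniformly and encode the next unused ticket from the first list of transcript $i$.
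2. For an attack example, with probability $1-\gamma$ return a uniform point of $\Omega$. Otherwise choose $i$ uniformly and encode the next unused ticket from the second list of transcript $i$.
3. Answer a label query positively exactly when it encodes a record whose index $i$ and tag $b$ satisfy $b\ne t_i$.

After training, choose a uniform index $i^*$ and run the resulting classifier on the encoding of an unused ticket from transcript $i^*$. In *Experiment 1* this ticket comes from the first list, and in *Experiment 2* from the second.

With real transcripts, the two rejection probabilities are $\mathbf E\rho(r,P)$ and $\mathbf E\rho(r,U_J)$. Both experiments are efficient given the transcripts, and transcripts of either kind can be sampled efficiently given $\Gamma$. We may therefore replace the real transcripts by ideal ones, one at a time. By Lemma 8 and the hybrid argument, each rejection probability changes by a negligible amount.

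*The ideal experiments.* Let $\mathcal E$ be the event that some attack example used transcript $i^*$. It has the same probability in both experiments, and $\Pr(\mathcal E)\le\gamma k/K$. Condition on any outcome of the index choices and mixture coins for which $\mathcal E$ fails.

The tag $t_{i^*}$ now affects training only through step 3, because an ideal key and its first list are independent of its tag. Modify step 3 so that it answers positively on every record with index $i^*$. Then $t_{i^*}$ is uniform and independent of the keys and the entire training run. This has two consequences.

First, the probability that some query encodes a record with index $i^*$ and tag $t_{i^*}$ is at most $m/p$. Unless this happens, the original and modified runs coincide. So the modification changes each rejection probability by at most $m/p$.

Second, given the keys and the modified training run, the test ticket has the same distribution in both experiments. Its tag $b$ is uniform, and its vectors are independent and uniform in the kernel of key $i^*$ at $b$. So the modified experiments have equal rejection probabilities.

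The two ideal rejection probabilities therefore differ by at most $\gamma k/K+2m/p$. Returning to real transcripts,
$$\mathbf E\rho(r,U_J)\le\mathbf E\rho(r,P)+\frac{\gamma k}{K}+\mathrm{negl}(d).$$
Finally, $1-\rho(r,Q_\gamma)\ge\gamma(1-\rho(r,U_J))$ and $K\ge d^{D-\varepsilon}$, which gives (2). The two particular bounds follow by substitution. For the second, note that $\gamma k/d^{D-\varepsilon}\le(1-\delta)/2$. ∎

### 6.4 Discussion

The theorem has a consequence for minimum-volume estimation that does not mention an adversary.

**Corollary 10 (No Densifier).** Assume SXDH, and fix $D\ge2$ and $\varepsilon\in(0,1)$. No efficient learner with $k=0$ can, for every nonempty $C\in\mathcal T_D$ of polynomial weight, output with probability at least $9/10$ a set $S$ satisfying
$$U_C(S)\ge\tfrac9{10}\qquad\text{and}\qquad|S|\le\tfrac1{10}\,2^{d^{1-\varepsilon}}|C|.$$

**Proof.** On the instance of Theorem 6 with $\gamma=1$, rejecting the complement of $S$ would make both expected errors at most $1/5$. This contradicts (2). ∎

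**Remark 11 (Noisy Two-Class Problems).** The two-class problem for our targets remains easy under arbitrary label noise. Fix $\Gamma$, and consider all the sets $\{f\ge1\}$ of Lemma 9, as the rows $T_{i'}$ range over bit strings and the tags range over $\mathbb Z_p$. Empirical error over this family can be minimized exactly in polynomial time.

Indeed, points that violate a gate or have output $0$ belong to no member of the family. On the remaining points the error is a sum of separate terms, one for each $i'$. For each $i'$ it suffices to try as $T_{i'}$ every register value in the sample and one unseen value. Given $T_{i'}$, the error splits over $j$, and it suffices to try as $t_{(i',j)}$ every tag in the sample and one unseen tag.

**Remark 12 (Decision Lists).** The condition $V\ge1$ is a disjunction of conjunctions of at most $\max\{3,D\}$ literals, and so is the condition $H\ge1$. Listing the former with label $0$, then the latter with label $1$, and ending with default $0$, expresses $C$ as a decision list. Thus Theorem 6 also holds for decision lists of width $D\ge3$, another class with an efficient two-class learner (Rivest, 1987).

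## 7. The Lower Bound in a Continuous Setting

The reduction of El-Yaniv and Nisenson is stated for densities on $\mathbb R^d$. To move our example there, replace each $x\in\{0,1\}^d$ by the cell $x+[0,1)^d$ and spread its probability uniformly over the cell. The target is then uniform on a set of volume $|C|$. The adversary may choose any density bounded by $2^{-g}/|C|$.

This strategy space has their Property A$_{\rm cont}$. Suppose that $S_1,S_2$ are disjoint subsets of the target's support with $\mathrm{vol}(S_1)\ge\mathrm{vol}(S_2)$ and $Q(S_1)<Q(S_2)$. Exchange the two masses and spread each uniformly over its new set. Both new densities are at most $Q(S_2)/\mathrm{vol}(S_2)$, so the bound is preserved. Low-density rejection again has type II error at most $2^{-g}$.

**Corollary 13.** The bounds of Theorem 6 hold for these continuous instances, for every efficient learner that reads polynomially many bits of each coordinate.

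**Proof.** Given such a learner, add an independent uniform offset from $[0,1)^d$ to every discrete training and test point, generating only the bits that are read. Answer a label query by rounding down. This yields an efficient discrete learner with the same expected errors. ∎

There is no conflict with asymptotic consistency, which fixes $d$ and lets the sample grow. The corollary shows that no choice of grid, synthetic class, loss function or threshold turns consistency into a guarantee for this game with cost polynomial in the dimension.

## 8. Concluding Remarks

We have exhibited SCC games in which low-density rejection is nearly perfect, polynomially many legitimate examples contain enough information to achieve comparable performance, and two-class learning is easy. Under SXDH, an efficient learner still needs essentially as many real attacks as a two-class learner starting from nothing. Synthetic examples, label queries and randomized rejection together save at most a factor $d^{o(1)}$.

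Some complexity assumption is unavoidable. If $\mathrm P=\mathrm{NP}$, approximate counting (Stockmeyer, 1983) would let one find in polynomial time a polynomial-weight threshold set that contains the sample and has at most twice the minimum size. It would be interesting to replace SXDH by the existence of one-way functions, and to remove the remaining factor $d^{o(1)}$.

Our targets are cryptographic, and the result does not say that synthetic classes fail on natural data. It says that a proof of their success must use some property of the target beyond two-class learnability. For halfspaces, the ability to count and sample the current acceptance region is such a property. Identifying weaker ones is an open problem.

## Appendix A. Section 5 Proofs

**Proof of Theorem 4.** Each learner below accepts a member of $\mathcal T_D$ that contains the target sample. The complement of this set misses the sample, so (1) bounds the expected type I error by $\theta(n)$.

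(i) Accept a smallest member of $\mathcal T_D$ containing the target sample. It has at most $|C|$ points, so its probability under any $Q\in\mathcal Q_g$ is at most $2^{-g}$.

(ii) Use linear programming to find a polynomial $f$ of degree at most $D$ with $f\ge1$ on the target sample and $f\le0$ on the attack sample. Accept $\{f\ge1\}$ if such an $f$ exists, and accept everything otherwise. The program is feasible unless some attack example lies in $C$, which has probability at most $k2^{-g}$. When it is feasible, the accepted set misses the attack sample, and (1) applies with $\mu=Q$.

(iii) This is the densifier of De et al. (2015), with the perceptron as its online learner. Let $C=\{f\ge1\}$ have weight at most $W=d^{O(1)}$. Put
$$\phi(x)=(1,x),\qquad S_w=\{x:w\cdot\phi(x)>0\},\qquad L=(d+1)(2W+1)^2.$$
Starting from $w=0$, repeat the following $L+1$ times.

- If some target example $x$ lies outside $S_w$, add $\phi(x)$ to $w$.
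- Otherwise store $S_w$, draw $x$ uniformly from $S_w$, and subtract $\phi(x)$ from $w$.

Accept the smallest stored set. The entries of $w$ are integers of absolute value at most $L+1$. Dynamic programming over partial sums therefore counts and samples $S_w$ in polynomial time.

Let $w^*$ be the coefficient vector of $2f-1$. Then $\|w^*\|\le2W+1$, and $w^*\cdot\phi(x)$ is at least $1$ on $C$ and at most $-1$ outside $C$. If no point drawn in the first $j$ steps lies in $C$, then after those steps $w\cdot w^*\ge j$ and $\|w\|^2\le j(d+1)$. By the Cauchy–Schwarz inequality, $j\le L$. Hence some drawn point lies in $C$.

A draw from a set with more than $2^{g/2}|C|$ points lies in $C$ with probability at most $2^{-g/2}$. So, except with probability $(L+1)2^{-g/2}$, some stored set has at most $2^{g/2}|C|$ points, and hence $Q$-probability at most $2^{-g/2}$. The expected type II error is at most $(L+2)2^{-g/2}$. ∎

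## Appendix B. Section 6 Proofs

We need a standard consequence of SXDH. Let $N$ be polynomially bounded, and let $v,v'\in\mathbb Z_p^N$ and $\mu\in\mathbb Z_p$ be independent and uniform. Then, for $s=1,2$,
$$(\Gamma,[v]_s,[\mu v]_s)\quad\text{and}\quad(\Gamma,[v]_s,[v']_s)\quad\text{are indistinguishable.}\tag{6}$$
To see this, change one coordinate at a time. A Diffie–Hellman challenge supplies $[\mu]_s$ and the coordinate being changed. All other coordinates, of either kind, can be generated from $[\mu]_s$.

**Proof of Lemma 8.** For $u,u'\in\mathbb Z_p^2$, let $(u;u')$ be the stacked vector in $\mathbb Z_p^4$. Let $a_1,a_2,a_3$ be the columns of $R$, and write $\beta=b-t$ throughout. By (3) and (4), a real transcript has key
$$M(b)=(\beta a_1,\ \beta a_2,\ -a_1,\ -a_3)\,B^{-1},$$
and every ticket vector has the form
$$y=B(u;\beta u).\tag{7}$$
In the first list $u=(\xi,0)^\top$, with a fresh uniform $\xi$ for each vector. In the second list $\beta=0$, and $u$ is fresh and uniform in $\mathbb Z_p^2$. We transform this distribution in six steps.

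*Step 1: uniform tags.* Draw the tags of the first list from all of $\mathbb Z_p$, still using (7) with $u=(\xi,0)^\top$. This changes the distribution by at most $m/p$ in total variation.

*Step 2: lowering the rank in $\mathbb G_2$.* Replace $a_3$ by $\mu a_2$, where $\mu$ is uniform and nonzero. This is indistinguishable by (6) with $s=2$ and $N=3$. Given $[a_2]_2$ and $[a_3]_2$, a reduction chooses $a_1$, $B$ and $t$ itself. It can compute the key, whose exponents are linear in $a_1,a_2,a_3$ with known coefficients. It can compute all the tickets, because (7) does not involve $R$. The requirements of linear independence and $\mu\ne0$ contribute $O(1/p)$ in total variation.

*Step 3: absorbing $\mu$.* Put $A=(a_1,a_2)$ and $B'=B\,\mathrm{diag}(1,1,1,\mu^{-1})$. The key becomes
$$M(b)=A\,(\beta I\mid-I)\,B'^{-1}.\tag{8}$$
Every vector $(u;\beta u)$ in use has fourth coordinate zero, since $u_2=0$ in the first list and $\beta=0$ in the second. Hence (7) also holds with $B'$ in place of $B$. The matrix $B'$ is uniform in $GL_4(\mathbb Z_p)$ and independent of $(A,t)$, and we rename it $B$. The distribution has not changed.

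*Step 4: hiding the line.* Let $\nu\in\mathbb Z_p$ be uniform and independent of everything else, and put
$$G=\begin{pmatrix}1&0\\ \nu&1\end{pmatrix}.$$
For each $\nu$, the pair $(AG,\ B\,\mathrm{diag}(G,G))$ has the same distribution as $(A,B)$, so we may substitute it. The key (8) is unaffected, because
$$AG\,(\beta I\mid-I)\,\mathrm{diag}(G,G)^{-1}B^{-1}=A\,(\beta I\mid-I)\,B^{-1}.$$
In (7), $u$ is replaced by $Gu$. In the second list $Gu$ is still uniform and independent of $\nu$. In the first list $Gu=(\xi,\nu\xi)^\top$. Thus, with no change in distribution, the transcript is given by (7) and (8), where the first list uses $u=(\xi,\nu\xi)^\top$ and $\nu$ appears nowhere else.

*Step 5: raising the rank in $\mathbb G_1$.* Replace the $m\ell$ vectors $(\xi,\nu\xi)^\top$ of the first list by independent uniform elements of $\mathbb Z_p^2$. This is indistinguishable by (6) with $s=1$ and $N=m\ell$. The reduction chooses $A$, $B$, $t$ and all the tags, and computes the key and the second list directly. It obtains each $[B(u;\beta u)]_1$ in the first list from the given $[u]_1$.

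The map $u\mapsto B(u;\beta u)$ is a bijection from $\mathbb Z_p^2$ onto the kernel of (8). So the vectors in both lists are now independent and uniform in $\ker M(b)$.

*Step 6: removing $t$ from the key.* Put
$$F=\begin{pmatrix}I&0\\ tI&I\end{pmatrix},\qquad\tilde B=BF^{-1}.$$
Since $(\beta I\mid-I)=(bI\mid-I)F$, the key is $M(b)=A(bI\mid-I)\tilde B^{-1}$. The matrix $\tilde B$ is uniform and independent of $(A,t)$. The key therefore has distribution (5) and is independent of $t$, and the transcript is ideal. ∎
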